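# A Converse to the PAC-Bayesian Bound for Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the PAC-Bayesian tradeoff for co-clustering determines how well any algorithm can predict co-occurrences. For each individual joint distribution, consider the smallest average KL risk attainable by a learner that treats the names of symbols symmetrically. Up to an explicit error term, this risk lies between $1-1/e$ and $1$ times the optimal value of the tradeoff. Both constants are best possible. With a smaller constant, the result holds for every distribution and has no error term.

The tradeoff also describes the risk at a given sample size: the information lost by the optimal co-clustering traces the optimal learning curve, up to rescaling and explicit errors. As an application, the empirical tradeoff gives a lower bound, computed from the sample, on the loss of every competing method.

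## 1 Introduction

A generalization bound shows that one kind of structure can be learned. It usually leaves open whether a different method would learn much more from the same data. This matters especially in clustering, where the quality of predictions is meant to justify the clusters themselves.

Seldin and Tishby (2009, 2010) treated co-clustering (Dhillon et al., 2003) as the prediction of new co-occurrences. Their PAC-Bayesian bound rewards the dependence preserved between the cluster variables. It charges for the information that the clusters keep about individual rows and columns. Is this tradeoff an artifact of the analysis, or does it measure the difficulty of the prediction problem?

We show that it measures the difficulty, separately for each distribution. Call a learner *symmetric* if renaming the rows and columns of its input renames its output accordingly, in distribution. Spectral methods, topic models and networks with i.i.d. initialized embeddings are symmetric. The *risk* of a learner is the expected KL-divergence from the true distribution to its output. The following is a special case of theorem 5.

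**Theorem 1.** *Fix $B$. Let $p$ be any distribution on $\{1,\dots,n\}^2$ with uniform marginals and $p\le B/n^2$. For $N\ge n$ let*

$$\rho_N=\min\Big\{I(X_1;X_2)-I(C_1;C_2)+\frac nN\big[I(X_1;C_1)+I(X_2;C_2)\big]\Big\},$$

*where the minimum is over soft clusterings $q(C_1|X_1)$ and $q(C_2|X_2)$. Every symmetric learner, even one designed for $p$, has average risk at least $(1-1/e)\rho_N-o(1)$ over its first $N$ predictions. Some symmetric learner has average risk at most $\rho_N$. The $o(1)$ term vanishes as $n\to\infty$, uniformly in $p$ and $N$.*

No cluster structure is assumed of $p$. The proof extracts a co-clustering from whatever the learner can know.

The closest earlier results bound cumulative Bayes risk by quantities defined on the whole parameter space. These are the index of resolvability (Barron and Cover, 1991), the Laplace transforms of Haussler and Opper (1997), and the rate-distortion function, which is accurate within a factor of two (Jeon et al., 2022). In theorem 1 that space has $(n!)^2$ elements. We reduce the problem to one channel for the rows and one for the columns, find the sharp constant, and also treat the risk at a single sample size.

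Minimax rates for biclustering (Gao et al., 2016) describe only the worst member of a class. Exact limits for mutual information are known for Gaussian low-rank models (Miolane, 2017) and for sparse models under a convexity condition (Coja-Oghlan et al., 2018; see also Dominguez and Mourrat, 2024). Those formulas are more precise where they apply, whereas our bounds need no model. Our benchmark, a learner that knows $p$ up to renaming, was used for one variable by Orlitsky and Suresh (2015) and Valiant and Valiant (2016). The tradeoff itself is also known as the double-sided information bottleneck (Dikshtein et al., 2022), and it appears as an inner bound in distributed source coding (Pichler et al., 2022).

## 2 Estimation up to Renaming

### 2.1 The Tradeoff

Let $p$ be a distribution on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where $|\mathcal X_i|=n_i\ge2$. Let $u$ be the uniform distribution on $\mathcal X$. A *grid clustering* $Q$ consists of $d$ channels $q_i(c_i|x_i)$ with finite outputs. Put

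$$p_Q(c)=\sum_xp(x)\prod_iq_i(c_i|x_i),\qquad \bar q_i(c_i)=\frac1{n_i}\sum_{x_i}q_i(c_i|x_i),$$

and define $u_Q=\prod_i\bar q_i$ in the same way as $p_Q$. The *complexity* and the *distortion* of $Q$ are

$$K(Q)=\sum_i\sum_{x_i}D\big(q_i(\cdot|x_i)\|\bar q_i\big)=\sum_in_iI_U(X_i;C_i),$$

$$\Delta(Q)=D(p\|u)-D(p_Q\|u_Q).$$

Here $I_U$ is mutual information under a uniform input. The value of the tradeoff is

$$\rho_N=\min_Q\Big\{\Delta(Q)+\frac{K(Q)}N\Big\}.\tag{1}$$

The minimum is attained. Indeed, with the other channels fixed, the objective is linear in the law of the posterior $u(X_i|C_i)$. By Carathéodory's theorem $n_i+1$ clusters suffice, and compactness applies.

The term $K(Q)$ is exactly the penalty of Seldin and Tishby. Writing $I(\cdot)$ for multi-information,

$$\Delta(Q)=I(p)-I(p_Q)+\sum_i\big[D(p_i\|u_i)-D((p_Q)_i\|\bar q_i)\big].$$

For uniform marginals the brackets vanish, and (1) is their tradeoff shifted by the constant $I(p)$. In general the brackets are nonnegative. They account for the marginals, which Seldin and Tishby estimate separately.

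### 2.2 The Optimal Risk

Let $\sigma=(\sigma_1,\dots,\sigma_d)$ consist of independent uniform permutations of the sets $\mathcal X_i$. Let $p_\sigma$ be the law, given $\sigma$, of $Y=\sigma(X)$, where $X\sim p$ is independent of all other variables. For any finite-valued $Z$ jointly distributed with $\sigma$, define

$$r(Z)=\mathbb E\,D(p_\sigma\|P_{Y|Z})=I(\sigma;Y|Z)=H(Y|Z)-H(p).$$

This is the smallest risk of an estimator based on $Z$. It can only decrease when $Z$ is enlarged.

Let $S_t$ be a sample of size $t$ from $p_\sigma$, and put

$$r_t=r(S_t),\qquad R_N=\sum_{t<N}r_t=I(\sigma;S_N).$$

A symmetric learner has the same risk for all $\sigma$, so its risk on $p$ itself is at least $r_t$. The Bayes predictor is symmetric and attains $r_t$. Thus $r_t$ is the optimal learning curve for $p$. Lower bounds on $r_t$ or $R_N$ also apply to an arbitrary learner, on some renaming of $p$.

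If $Z$ and $S_t$ are independent given $\sigma$, the chain rule gives

$$I(\sigma;Z,S_t)\le I(\sigma;Z)+t\,r(Z).\tag{2}$$

We first record the upper bound, which is a standard resolvability argument.

**Theorem 2.** *For every $Q$ there is a variable $Z_Q$ with $I(\sigma;Z_Q)\le K(Q)$ and $r(Z_Q)\le\Delta(Q)$. Consequently, for all $T$,*

$$R_T\le K(Q)+T\Delta(Q).\tag{3}$$

*Proof.* Independently for each $i$ and $x\in\mathcal X_i$, attach to the name $\sigma_i(x)$ a label drawn from $q_i(\cdot|x)$. Let $Z_Q$ be the table of all labels. Comparing its conditional law with independent labels drawn from $\bar q_i$ gives $I(\sigma;Z_Q)\le K(Q)$.

Since $Y$ is uniform, $r(Z_Q)=D(p\|u)-I(Y;Z_Q)$. Look up the labels of the $d$ coordinates of $Y$ in the table. They have law $p_Q$ under $P_{Y,Z_Q}$ and law $u_Q$ under $P_Y\times P_{Z_Q}$. By data processing, $I(Y;Z_Q)\ge D(p_Q\|u_Q)$. Inequality (3) now follows from (2). $\square$

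## 3 A Converse Bound

We now reverse theorem 2: no information about $\sigma$ achieves a substantially better tradeoff than a grid clustering. We use the following inequality for permutations.

**Theorem 3** (Bristiel and Caputo, 2024). *For a random permutation $\tau$ of $n\ge2$ points, with any law,*

$$\sum_xD(P_{\tau(x)}\|\mathrm{unif})\le\frac{n\ln n}{\ln n!}\,D(P_\tau\|\mathrm{unif}).$$

The constant is at most $2$, since $n!\ge n^{n/2}$. The version with constant $2$ is due to Carlen et al. (2006).

Let $B$ be any number such that $p\le B\nu$ for some product distribution $\nu$. For example, $\ln B$ may be the largest pointwise multi-information of $p$, whatever the marginals are. For $N\ge2$ put

$$\ell=\ln(e+|\mathcal X|),\qquad \varepsilon_N=\frac{4\rho_N}{\ln N}+6\Big(\frac{B\ell^4}N\Big)^{1/3}.\tag{4}$$

Write $\sigma_{-i}$ for the permutations other than $\sigma_i$.

**Theorem 4.** *For every $p$, every $N\ge2$ and every $Z$,*

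$$\rho_N\le\sum_i\Big[r(Z,\sigma_{-i})+\frac2NI(\sigma_i;Z|\sigma_{-i})\Big],\tag{5}$$

$$\rho_N\le r(Z)+\frac1NI(\sigma;Z)+\varepsilon_N.\tag{6}$$

*Proof.* Both parts regard the posterior distribution of a symbol's name as a soft cluster assignment. Given a value $z$ of a conditioning variable, define $Q^z$ by

$$q_i^z(y|x)=P\{\sigma_i(x)=y\mid z\}.$$

These matrices are doubly stochastic. Hence $u_{Q^z}=u$, and

$$\Delta(Q^z)=H(p_{Q^z})-H(p),\qquad K(Q^z)=\sum_{i,x}D(P_{\sigma_i(x)|z}\|u_i).\tag{7}$$

We start with (5). Let $\Delta^{(i)}(q_i)$ be the distortion when only coordinate $i$ is clustered. Condition on $(Z,\sigma_{-i})=z$. The channels other than $q_i^z$ are then bijections, so $p_{Q^z}=P_{Y|z}$ and $\Delta^{(i)}(q_i^z)=H(Y|z)-H(p)$. Apply theorem 3 and average over $z$. This yields a channel $q_i$ for which $\Delta^{(i)}(q_i)+n_iI_U(X_i;C_i)/N$ is at most the $i$-th term of (5).

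It remains to show that $Q=(q_1,\dots,q_d)$ satisfies $\Delta(Q)\le\sum_i\Delta^{(i)}(q_i)$. Cluster the coordinates one at a time. By the chain rule, step $i$ reduces the divergence from the image of $u$ by

$$\mathbb E_p\,D\big(p(X_i\mid C_i,C_{<i},X_{>i})\,\big\|\,u(X_i|C_i)\big).$$

The first argument is a conditional average of $p(X_i|C_i,X_{-i})$. By convexity the reduction is at most $\Delta^{(i)}(q_i)$, which proves (5).

For (6) we cannot afford to reveal whole permutations. We reveal a few names instead, after which the remaining names are nearly independent. This is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), used for mean-field approximation by Jain et al. (2019). We need two lemmas.

**Lemma 1.** *For every integer $k\ge1$ there is an enlargement $Z'$ of $Z$ such that $I(\sigma;Z')\le I(\sigma;Z)+(k-1)\ell$ and*

$$\mathbb E_{z\sim Z'}\,D(P_{Y|z}\|p_{Q^z})\le B\ell/k.$$

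**Lemma 2.** *For distributions $a,b$ on $\mathcal X$,*

$$H(b)-H(a)\le D(a\|b)+2\ell\sqrt{D(a\|b)}.$$

*Proof of Lemma 1.* Draw $X',X^1,X^2,\dots$ from $\nu$, independently of each other and of $(\sigma,Z)$. Put $Y'=\sigma(X')$ and

$$Z_j=\big(Z,X^1,\sigma(X^1),\dots,X^j,\sigma(X^j)\big).$$

For a value $z$ of $Z_j$ let

$$\Gamma(x,z)=D\Big(P_{\sigma(x)|z}\Big\|\prod_iP_{\sigma_i(x_i)|z}\Big).$$

By the chain rule,

$$\mathbb E\,\Gamma(X',Z_j)=\sum_i\big[H(Y'_i|X'_i,Z_j)-H(Y'_i|X'_i,Z_j,X'_{<i},Y'_{<i})\big].$$

Since $\nu$ is a product, the pair $(X'_{<i},Y'_{<i})$ has the same joint law with $(\sigma,X_i',Z_j)$ as the first $i-1$ coordinates of $(X^{j+1},\sigma(X^{j+1}))$. The subtracted entropy is therefore at least $H(Y'_i|X'_i,Z_{j+1})$.

The resulting bounds telescope over $j=0,\dots,k-1$ to at most $\sum_i\ln n_i\le\ell$. So some $j<k$ has $\mathbb E\,\Gamma(X',Z_j)\le\ell/k$. Take $Z'=Z_j$. Each revealed value $\sigma(X^s)$ adds at most $\ell$ to the information about $\sigma$. Finally, by joint convexity,

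$$D(P_{Y|z}\|p_{Q^z})\le\sum_xp(x)\Gamma(x,z)\le B\sum_x\nu(x)\Gamma(x,z).\qquad\square$$

*Proof of Lemma 2.* Assume $D(a\|b)$ is finite. Then

$$H(b)-H(a)=D(a\|b)+\sum(b-a)\ln\frac1b.$$

We have $(b-a)_+\le2\sqrt b\,|\sqrt b-\sqrt a|$ and $\sum(\sqrt a-\sqrt b)^2\le D(a\|b)$. By Cauchy–Schwarz, the last sum is at most $2\big(D(a\|b)\sum b\ln^2b\big)^{1/2}$. Concavity of $\ln^2$ on $[e,\infty)$ gives $\sum b\ln^2b\le\sum b\ln^2(e+1/b)\le\ell^2$. $\square$

We can now prove (6). Take $Z'$ from lemma 1 and put $\delta=B\ell/k$. By lemma 2 and Jensen's inequality,

$$\mathbb E\,[H(p_{Q^z})-H(Y|z)]\le\min\{\ell,\ \delta+2\ell\sqrt\delta\}\le3\ell\sqrt\delta.$$

Together with (7) and $r(Z')\le r(Z)$, this gives

$$\mathbb E\,\Delta(Q^z)\le r(Z)+3\ell\sqrt{B\ell/k}.\tag{8}$$

For the complexity, put $D_i=D(P_{\sigma_i|z}\|\mathrm{unif})\le\ln n_i!$. Since $n\ln n-\ln n!\le n$, theorem 3 bounds the contribution of coordinate $i$ to $K(Q^z)$ by

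$$D_i+\frac{n_iD_i}{\ln n_i!}\le D_i+\min\Big\{n_i,\frac{2D_i}{\ln n_i}\Big\}\le\Big(1+\frac4{\ln N}\Big)D_i+\sqrt N.$$

The last step distinguishes $n_i\le\sqrt N$ from $n_i>\sqrt N$. The permutations are independent, so $\sum_i\mathbb ED_i\le I(\sigma;Z')$. Therefore

$$\mathbb E\,K(Q^z)\le\Big(1+\frac4{\ln N}\Big)\big[I(\sigma;Z)+(k-1)\ell\big]+d\sqrt N.\tag{9}$$

Every $Q^z$ is a candidate in (1). Combine (8) and (9), divide by $1+4/\ln N$, and use $1/(1+x)\ge1-x$:

$$\Big(1-\frac4{\ln N}\Big)\rho_N\le r(Z)+\frac{I(\sigma;Z)}N+\frac{(k-1)\ell}N+3\ell\sqrt{\frac{B\ell}k}+\frac d{\sqrt N}.$$

Choose $k=\lceil N^{2/3}(B\ell)^{1/3}\rceil$. Since $B\ge1$, $\ell\ge1$ and $d\le2\ell$, the last three terms are at most $1$, $3$ and $2$ times $(B\ell^4/N)^{1/3}$. $\square$

## 4 The Learning Curve

### 4.1 Average Risk

Applied to the sample itself, theorem 4 says that the risk stays large until enough risk has been accumulated. This leads to the recursion familiar from greedy submodular maximization (Nemhauser et al., 1978).

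**Theorem 5.** *For every $p$ and every $N\ge2$,*

$$\Big(1-\frac1e\Big)(\rho_N-\varepsilon_N)\le\frac{R_N}N\le\rho_N.\tag{10}$$

*Moreover, with no error term,*

$$\frac{R_N}N\ge\frac{0.43}d\,\rho_N.\tag{11}$$

*Proof.* The upper bound is (3). Put $V=N(\rho_N-\varepsilon_N)$. Taking $Z=S_t$ in (6) gives $V\le R_t+N(R_{t+1}-R_t)$, that is,

$$V-R_{t+1}\le(1-1/N)(V-R_t).$$

Iterating from $R_0=0$ gives

$$R_t\ge(1-e^{-t/N})\,N(\rho_N-\varepsilon_N)\qquad\text{for all }t.\tag{12}$$

(This is trivial if $V\le0$.) Setting $t=N$ proves (10).

Next let $J_t=\sum_iI(\sigma_i;S_t|\sigma_{-i})$. Then $J_t\le dR_t$ and $J_{t+1}-J_t=\sum_ir(S_t,\sigma_{-i})$. Inequality (5) becomes

$$N\rho_N\le2J_t+N(J_{t+1}-J_t).$$

The same iteration gives $J_N\ge\frac12(1-e^{-2})N\rho_N\ge0.43N\rho_N$. $\square$

Three examples show that theorem 5 is tight.

*Both constants in (10) are optimal.* Let $X_1$ be uniform on $\{1,\dots,n\}$ with $n$ even, and let $X_2=X_1\bmod2$. Here $B=2$, so $\varepsilon_n\to0$. Since $I(C_1;C_2)\le K(Q)/n$, we have $\rho_n=\ln2$.

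Consider the learner that predicts a uniform row, recalls the column of each row already seen, and otherwise guesses a fair bit. Its risk is $(1-1/n)^t\ln2$. Hence $R_n/n\le(1-1/e+o(1))\rho_n$.

For the upper constant take $N=an$. Clustering by parity gives $N\rho_N\le(n+2)\ln2$. Inequality (12), with sample size parameter $n$, gives $R_N\ge(1-e^{-a}-o(1))\,n\ln2$. The ratio approaches $1$ for large $a$.

*The constant $1-1/e$ can fail when $B$ is comparable to $N$.* Let $X_1=X_2$ be uniform on $n$ points, so that $B=n$, and take $N=2n$. Since $K(Q)\ge2nI(C_1;C_2)$, we have $N\rho_N=2n\ln n$. There are only $n!$ distributions $p_\sigma$, so $R_N\le\ln n!\le N\rho_N/2$.

*The number $0.43$ in (11) cannot be raised above $1/2$.* Let $p$ be uniform on the strings of even parity in $\{0,1\}^d$, with $d\ge2$. Then $R_N\le\ln2$. For each $i$, data processing gives $D(p_Q\|u_Q)\le I(C_i;X_{-i})\le I_U(X_i;C_i)$. Hence $N\rho_N\ge2d\ln2$ for $N\ge2d$.

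### 4.2 Risk at a Given Sample Size

Since $r_t$ is nonincreasing, $Nr_t\ge R_N-R_t$. Theorem 5 therefore gives, for every $p$ and $1\le t<N$,

$$\frac{0.43}d\rho_N-\frac tN\rho_t\le r_t\le\rho_t.$$

In particular, if $\rho_t$ follows a power law $t^{-\alpha}$ with $\alpha<1$ over a long enough range, so does the optimal risk.

When learning is faster, the average risk is dominated by early errors and $\rho_t$ overestimates $r_t$. The next theorem shows that the right quantity is then the distortion of the optimal clustering alone. The penalty serves only to select that clustering.

**Theorem 6.** *Let $Q_N$ attain the minimum in (1) for some $N\ge2$, and put $\Delta_N=\Delta(Q_N)$. For all integers $t\ge0$ and $a\ge1$,*

$$r_t\ge\Big(1-\frac tN\Big)\Delta_N-\varepsilon_N,\tag{13}$$

$$r_{2aN}\le2\Delta_N+\frac{\varepsilon_N+e^{-a}\rho_N}a.\tag{14}$$

*If $p>0$ and $b=2+\ln(\max p/\min p)$, then for every $T\ge4bN$,*

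$$r_T\le8b^2\Delta_N+\varepsilon_N.\tag{15}$$

Thus, when $b$ and $d$ are bounded and $|\mathcal X|$ is at most polynomial in $t$,

$$\tfrac12\Delta_{2t}-o(1)\le r_t\le8b^2\Delta_{\lfloor t/(4b)\rfloor}+o(1).$$

*Proof.* Write $K=K(Q_N)$, so that $N\rho_N=K+N\Delta_N$. Let $Z^*=Z_{Q_N}$ be given by theorem 2, independent of the sample given $\sigma$. Apply (6) to $(Z^*,S_t)$ and use (2):

$$K+N\Delta_N\le Nr_t+K+t\Delta_N+N\varepsilon_N.$$

The complexity cancels, which proves (13).

By monotonicity, (3) and (12),

$$aN\,r_{2aN}\le R_{2aN}-R_{aN}\le K+2aN\Delta_N-(1-e^{-a})N(\rho_N-\varepsilon_N).$$

Since $K\le N\rho_N$, this proves (14).

For (15) we use a localized PAC-Bayesian argument (Zhang, 2006; Catoni, 2007). Theorem 4 will control the normalizing constant of the local prior.

Write $D_{\sigma\tau}=D(p_\sigma\|p_\tau)$ and $\mathrm{Hel}^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. The ratios $p_\sigma/p_\tau$ are at most $e^{b-2}$. For $0\le w\le e^{b-2}$ one has $w\ln w-w+1\le b(\sqrt w-1)^2$ (Birgé and Massart, 1998). Therefore

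$$D_{\sigma\tau}\le b\,\mathrm{Hel}^2(p_\sigma,p_\tau).\tag{16}$$

Let $P$ be the uniform prior on renamings, and define

$$\phi=-\ln\mathbb E_{\tau\sim P}\,e^{-ND_{\sigma\tau}},\qquad G_\sigma(\tau)=P(\tau)e^{\phi-ND_{\sigma\tau}}.$$

By symmetry $\phi$ does not depend on $\sigma$. If $Z\sim G_\sigma$, then

$$I(\sigma;Z)+Nr(Z)\le\mathbb ED(G_\sigma\|P)+N\,\mathbb ED_{\sigma Z}=\phi.$$

So (6) gives

$$\phi\ge K-N\varepsilon_N.\tag{17}$$

Put $S=S_T$. For each $\sigma$ and $S$, the tempered posterior $W(\tau)\propto P(\tau)\sqrt{p_\tau(S)}$ minimizes

$$F(W)=D(W\|P)+\tfrac12\,\mathbb E_{\tau\sim W}\ln\frac{p_\sigma(S)}{p_\tau(S)}.$$

Compare it with the law, given $\sigma$, of a renaming $\tau'$ drawn from the posterior of $\sigma$ given $Z^*$. The expected divergence of this law from $P$ is $I(\sigma;\tau')\le K$. The triangle inequality through $P_{Y|Z^*}$ gives $\mathbb E\,\mathrm{Hel}^2(p_\sigma,p_{\tau'})\le4r(Z^*)\le4\Delta_N$. By (16),

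$$\mathbb EF(W)\le K+2bT\Delta_N.\tag{18}$$

For a lower bound on $\mathbb EF(W)$, let $\bar r=\mathbb E\,\mathbb E_{\tau\sim W}D_{\sigma\tau}$. This is the risk of a learner, so $\bar r\ge r_T$. For fixed $\sigma$ and $\tau$, (16) gives

$$\mathbb E_S\sqrt{p_\tau(S)/p_\sigma(S)}=\big(1-\tfrac12\mathrm{Hel}^2(p_\sigma,p_\tau)\big)^T\le e^{-TD_{\sigma\tau}/(2b)}.$$

Changing measure from $G_\sigma$ to $W$ and applying Jensen's inequality, we obtain

$$\mathbb E\Big[D(W\|G_\sigma)+\tfrac12\,\mathbb E_{W}\ln\frac{p_\sigma(S)}{p_\tau(S)}\Big]\ge\frac T{2b}\,\bar r.$$

Also $D(W\|P)=D(W\|G_\sigma)+\phi-N\,\mathbb E_WD_{\sigma\tau}$. Hence $\mathbb EF(W)\ge\phi+(T/(2b)-N)\bar r$. With (17) and (18) this yields

$$\Big(\frac T{2b}-N\Big)\bar r\le2bT\Delta_N+N\varepsilon_N.$$

The coefficient on the left is at least $T/(4b)\ge N$, which proves (15). $\square$

## 5 Application to Density Estimation with Grid Clustering

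So far the upper bounds have allowed the learner to know $p$ up to renaming. We now remove this knowledge when the sample size is linear in the alphabet sizes. Fix $d$, $A$ and $\lambda$, and assume

$$p\le Au,\qquad N/\lambda\le n_i\le\lambda N\quad\text{for all }i.\tag{19}$$

In this section $o(1)$ terms vanish as $N\to\infty$, uniformly under (19). We have $\rho_N\le\ln A$ and may take $B=A$, so $\varepsilon_N=o(1)$.

### 5.1 Hypothesis Space

Put $m=\lfloor N^{1/(2d)}\rfloor$. As in Seldin and Tishby (2009), a hypothesis $h$ is a hard grid partition, here given by maps $h_i:\mathcal X_i\to\{0,\dots,m\}$.

For a sequence $s$ of length $T$ over $k$ symbols, let $\mathrm{Lap}(s)$ be its probability under the uniform mixture of i.i.d. laws. By the method of types (Cover and Thomas, 1991), every i.i.d. law $\theta$ satisfies

$$\mathrm{Lap}(s)\ge(T+1)^{-k}\,\theta(s).\tag{20}$$

Regard $h_i$ as a sequence of $n_i$ labels and take the prior $P(h)=\prod_i\mathrm{Lap}(h_i)$. For $S=(x^1,\dots,x^N)$ define

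$$\mu(S)=\sum_hP(h)\,\mathrm{Lap}\big(h(x^1),\dots,h(x^N)\big)\prod_t\frac1{|h^{-1}(h(x^t))|},$$

where the alphabet of the inner mixture is the set of nonempty cells. The successive conditionals of $\mu$ form a symmetric learner that does not depend on $p$.

### 5.2 Guarantees from the Empirical Tradeoff

Let $\hat p$ be the empirical distribution of $S$. Minimizing over clusterings with at most $m+1$ clusters per coordinate, put

$$\hat L=\min_Q\Big\{\ln|\mathcal X|-D(\hat p_Q\|u_Q)+\frac{K(Q)}N\Big\}.$$

**Theorem 7.** *Under (19):*

1. *Every sample satisfies $-\frac1N\ln\mu(S)\le\hat L+o(1)$.*
2. *The average risk of $\mu$ is at most $\rho_N+o(1)\le\frac e{e-1}\frac{R_N}N+o(1)$.*
3. *With probability $1-o(1)$ over $S$, the following holds for all $t$. Every symmetric learner trained on $t$ observations from $p$ has expected log loss at least*

$$\hat L-\frac tN\ln A-o(1).$$

*Proof.* By (20), the factor multiplying $P(h)$ in $\mu(S)$ is at least

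$$(N+1)^{-(m+1)^d}\exp\big(ND(\hat p_h\|u_h)-N\ln|\mathcal X|\big).$$

Draw the labels of $h$ independently from $Q$. By (20) again, the divergence of this law from $P$ is at most $K(Q)+(m+1)\sum_i\ln(n_i+1)$. By convexity, $\mathbb E_hD(\hat p_h\|u_h)\ge D(\hat p_Q\|u_Q)$. A change of measure now proves part 1.

The other parts require that few clusters suffice. We prove this by soft covering (Wyner, 1975).

**Lemma 3.** *Some $Q$ with at most $m+1$ clusters per coordinate satisfies $\Delta(Q)+K(Q)/N\le\rho_N+o(1)$.*

*Proof of Lemma 3.* Start from $Q_N$ and replace its channels one at a time. Fix $i$ and the current channels of the other coordinates. Let $\mathbb E_x$ denote the uniform average over $\mathcal X_i$. For $g\ge0$ on $\mathcal X_i$, put

$$\mathrm{Ent}(g)=\mathbb E_x\,g\ln\frac g{\mathbb E_xg},\qquad\Psi(g)=\sum_{c_{-i}}\alpha\ln\frac\alpha\beta.$$

Here $\alpha=\sum_xp(x)g(x_i)\prod_{j\ne i}q_j(c_j|x_j)$, and $\beta$ is the same sum with $u$ in place of $p$. Then

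$$I_U(X_i;C_i)=\sum_c\mathrm{Ent}(q_i(c|\cdot)),\qquad D(p_Q\|u_Q)=\sum_c\Psi(q_i(c|\cdot)).$$

Both functionals are homogeneous of degree one. The log-sum inequality makes $\Psi$ subadditive. Since $\alpha\le A\beta$, we have $-\mathbb E_xg\le\Psi(g)\le(A\ln A)\,\mathbb E_xg$.

Let $f_c=q_i(c|\cdot)/\bar q_i(c)$. Draw $c_1,\dots,c_m$ independently from $\bar q_i$, and put $g_j=f_{c_j}/m$ and $s=\sum_jg_j$. By homogeneity, $\sum_j\mathrm{Ent}(g_j)$ and $\sum_j\Psi(g_j)$ are unbiased estimates of the two sums above.

The $g_j$ need not sum to one. Since $\mathbb E_xs=1$, the defect is $\omega=\mathbb E_x(s-1)_+=\mathbb E_x(1-s)_+$. We have $\mathbb E_c\mathbb E_x f_c\ln f_c\le K(Q_N)/n_i\le\lambda\ln A$. Split $f_c$ according to whether it exceeds $\sqrt m$. Bounding the lower part by its variance and the upper part by its mean gives

$$\mathbb E\,\omega\le m^{-1/4}+\frac{2(\lambda\ln A+1)}{\ln m}=o(1).$$

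Define a channel by $g'_j=g_j/\max\{1,s\}$ for $j\ge1$, and $g'_0=(1-s)_+$. The removed parts $g_j-g_j'$ have total mass $\omega$, and so does $g'_0$. Hence

$$\sum_{j\ge0}\Psi(g'_j)\ge\sum_{j\ge1}\Psi(g_j)-(1+A\ln A)\,\omega.$$

Splitting each $g_j$ into $g'_j$ and $g_j-g'_j$ increases the total of $\mathrm{Ent}$ by at most the binary entropy $H_2(\omega)$. Moreover $\mathrm{Ent}\ge0$, and $\mathrm{Ent}(g'_0)\le H_2(\omega)$ because $g_0'\le1$. Hence

$$\sum_{j\ge0}\mathrm{Ent}(g'_j)\le\sum_{j\ge1}\mathrm{Ent}(g_j)+2H_2(\omega).$$

The expected increase of the objective is thus at most $2\lambda H_2(\mathbb E\omega)+(1+A\ln A)\mathbb E\omega=o(1)$. Fix an outcome no worse than the expectation and move to the next coordinate. $\square$

To finish the proof of theorem 7, fix $Q$ from lemma 3 and let

$$\psi(x)=\sum_c\prod_iq_i(c_i|x_i)\,\ln\frac{p_Q(c)}{u_Q(c)}.$$

Then $D(\hat p_Q\|u_Q)\ge\mathbb E_{\hat p}\psi$ and $\mathbb E_p\psi=D(p_Q\|u_Q)$. Also $\mathbb E_p\psi^2\le\sup_{0<w\le A}w\ln^2w$. Therefore

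$$\hat L\le H(p)+\rho_N+o(1)$$

holds in expectation and, by Chebyshev's inequality, with probability $1-o(1)$.

The average risk of $\mu$ equals $-\frac1N\mathbb E\ln\mu(S)-H(p)$. So part 2 follows from part 1 and (10).

For part 3, note that $R_t\le tr_0=tD(p\|u)\le t\ln A$. Inequality (6) with $Z=S_t$ gives $\rho_N\le r_t+\frac tN\ln A+o(1)$. The expected log loss of any symmetric learner is at least $H(p)+r_t$. $\square$

The number $\hat L$ thus has two roles. A co-clustering predictor attains it sequentially on the sample. No symmetric method trained on a small fraction of the data can do appreciably better. Neither statement requires an estimate of $H(p)$.

Theorems 5 and 7 also cover minimax estimation. Take any class of distributions that satisfies (19) and is closed under renaming, such as a class of low-rank or latent-position models. Its minimax average risk lies between $1-1/e$ and $1$ times the supremum of $\rho_N$ over the class, up to $o(1)$.

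## 6 Discussion

We have shown that the tradeoff derived by Seldin and Tishby as a sufficient condition for generalization is also necessary. Its value gives the optimal average risk of each distribution within the sharp factor $e/(e-1)$, up to the error (4). The distortion of its minimizer tracks the risk at a given sample size.

The results are statistical, and we give no efficient algorithm for minimizing the tradeoff. Theorem 6 does not resolve risks below $\varepsilon_N$. Theorem 7 is restricted to linear sample sizes, where the table of cluster probabilities is cheap to learn.

The converse uses two features of the problem: each observation involves few symbols, and entropy is nearly subadditive on permutations. Graph clustering and $n$-gram prediction share both features, although there one permutation acts on several coordinates. We leave the corresponding converses open.
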